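# A Sharp Stability Threshold for the Nuclear-Norm Recursion in Compressive Online Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Compressive online robust PCA (CORPCA) recovers the background of a frame by minimizing the nuclear norm of the matrix formed by that background and the earlier reconstructions. Its measurement bounds are logarithmic in the frame dimension $n$. We show that stable recovery of the background requires linearly many Gaussian measurements when one sensing matrix serves all frames and the reconstructions are stored without shrinkage. For a static background and a known foreground, the recursion is stable under small perturbations of the training frames if the background makes an angle $\theta<45^\circ$ with the row space of the sensing matrix. It is unstable if $\theta>45^\circ$. With $m$ Gaussian measurements the threshold is therefore $m=n/2$, however long the training. No convex orthogonally invariant penalty, with ties broken by least norm, lowers it. The instability persists with an unknown foreground whenever exact priors give exact separation. For isotropic low-rank backgrounds in white noise, with a known foreground and long training, we find the limiting reconstruction in closed form. As the noise vanishes, each principal angle $\theta>45^\circ$ is replaced by $90^\circ-\theta$.

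**Index Terms**—Robust PCA, prior information, compressive measurements, nuclear norm, lower bounds.

## I. Introduction

Robust principal component analysis (RPCA) splits a data matrix $M$ into a low-rank part $L$ and a sparse part $S$. When the columns of $M$ are video frames, these parts are the background and the foreground. The standard convex method is Principal Component Pursuit [2],

$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\quad\text{subject to}\quad L+S=M. \tag{1}$$

It needs all frames at once and in full. Luong, Deligiannis, Seiler, Forchhammer and Kaup [1] proposed CORPCA, which treats one frame at a time from a few linear measurements and uses its earlier outputs as prior information. One of its stated advantages is that it returns the background as well as the foreground.

**Problem.** At time $t$ we observe $y_t=\Phi(x_t+v_t)$, where $\Phi\in\mathbb R^{m\times n}$ is fixed, $x_t$ is the foreground and $v_t$ is the background. Starting from a matrix $B_0$ of $d$ training backgrounds, the recursion underlying CORPCA is

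$$(\hat x_t,\hat v_t)\in\arg\min_{x,b}\big\{\|[B_{t-1}\ b]\|_*+g_t(x):\ \Phi(x+b)=y_t\big\},\qquad B_t=[B_{t-1}\ \hat v_t]. \tag{2}$$

Here $g_t$ is a finite convex penalty, such as $\lambda\|x\|_1$ or the weighted $n$-$\ell_1$ penalty of [1].

The bounds in [1] are logarithmic in $n$. They are derived from the foreground penalty, and the background enters through the assumption that $\|\Phi(\hat v_t-v_t)\|_2$ is small. This assumption says nothing about the error in $\ker\Phi$, which is fed back into every later prior. We ask how many measurements are needed to keep that error small.

**Related Works.** Measurement bounds for sparse recovery with side information are given in [3], [4]. Compressive batch RPCA is analyzed in [5], and low-rank recovery with a prior subspace in [6], [7]. These results concern a single convex program. Guarantees that account for feedback are known for other algorithms, such as ReProCS [8], [9], which observe full frames or a changing set of their entries.

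Lower bounds for a single program follow from the angle between its subgradients and the signal [10]. For (2), that argument gives $m\gtrsim n/(d+1)$, which becomes vacuous with long training. We know of no stronger bound for this recursion. One of our proofs uses an operator-norm estimate of a type established by Xie, Wang, Wu and Li [11] for adaptive gradient methods. We prove the variant that we need.

**Contributions.** For a fixed $\Phi$ and a prior stored without shrinkage, we prove the following.

- If a static background makes an angle greater than $45^\circ$ with the row space of $\Phi$, an arbitrarily small change in two training frames causes a permanent error of explicit size. This holds with a known foreground, and with an unknown one if exact priors give exact separation (Theorem III.1).
- Below $45^\circ$ the recursion with a known foreground is stable (Theorem III.2). The Gaussian threshold is thus $n/2$, in place of the one-frame bound $n/(d+1)$.
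- Random perturbations also trigger the loss. With a known foreground and white noise of level $\sigma$, we obtain an exact limit for long training and isotropic backgrounds (Theorem IV.1). For $d\le m/4$ and small $\sigma$, the background is lost within $d$ frames if $m\ll n/\log^2(1/\sigma)$ (Corollary IV.3).

Sec. II sets up the recursion. Sec. III proves the threshold, and Sec. IV treats noisy backgrounds. Sec. V discusses the consequences for video separation. Supporting facts are collected in the Appendix.

## II. Problem Formulation and Algorithm

### A. Problem Formulation

The matrix $\Phi$ has rank $m$ and row space $\mathcal R$. Let $P$ be the orthogonal projection onto $\mathcal R$, and let $Q=I-P$. We write $\|\cdot\|$ for the Euclidean and spectral norms. The *angle* $\theta\in[0,\pi/2]$ of a unit vector $v$ is defined by $\cos\theta=\|Pv\|$.

We say that the *foreground is known* when $\Phi x_t$ is subtracted exactly from $y_t$. The recursion then reads

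$$\hat v_t\in\arg\min_b\big\{\|[B_{t-1}\ b]\|_*:\ \Phi b=\Phi v_t\big\},\qquad B_t=[B_{t-1}\ \hat v_t]. \tag{3}$$

For a static background $v_t=v$, an *exact prior* is a matrix $v\mathbf 1^{\mathrm T}$. We call (3) *stable at $v$* if $\sup_t\|\hat v_t-v\|\to0$ as $B_0\to v\mathbf 1^{\mathrm T}$.

### B. The CORPCA Recursion

Call a sequence $(\hat v_t)$ *greedy* if each $\hat v_t$ minimizes $\|[B_{t-1}\ b]\|_*$ among all $b$ with $\Phi b=\Phi\hat v_t$. The outputs of (2) and (3) are greedy. So are the minimizers of the penalized program [1, Eq. (4)], for any foreground penalty and any measurement noise. By Lemma VII.1, a sequence is greedy exactly when

$$\hat v_t=W_tz_t\ \text{ for some } z_t\in\mathcal R \text{ with } \|z_t\|\le1,\qquad\text{where } W_t=(B_tB_t^{\mathrm T})^{1/2}. \tag{4}$$

For an exact prior with $d$ columns, (4) shows that the unit vector $v$ solves (3) if and only if $\cos^2\theta\ge1/(d+1)$. This is the one-frame bound mentioned above.

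**Prior Information Update.** We study the update that appends each reconstruction. The implementation in [1] also truncates the prior to $d$ singular directions and soft-thresholds its singular values. Truncation has no effect on Theorem III.1, where all priors have rank two. Our other results assume no truncation, and none covers soft-thresholding.

## III. Performance Limits

Define

$$\Delta(\theta)=\frac{|\cos2\theta|}{\sin\theta}. \tag{5}$$

**Theorem III.1.** *Let $v_t=v$ be a unit vector with angle $\pi/4<\theta<\pi/2$. For any $d\ge2$ and $0<\varepsilon\le1$, take the $d$ training frames*

$$B_0=[\,v+\varepsilon Qv,\ \ v-\varepsilon Qv,\ \ v,\ \dots,\ v\,].$$

1. *The outputs of (3) converge to $Pv+c\,Qv$, where $0\le c<\cot^2\theta$. Hence $\lim_t\|\hat v_t-v\|>\Delta(\theta)$. Moreover, $c\to\cot^2\theta$ as $d\to\infty$.*
2. *Suppose that, for every $t$, the pair $(x_t,v)$ is the unique solution of the program in (2) for every exact prior with at least $d$ columns. Then (2), started from $B_0$, returns $\hat x_t=x_t$ and the same $\hat v_t$ as in part 1.*
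3. *Let $F_t$ be any finite convex functions invariant under left and right orthogonal multiplication, and let $\beta_t\in(0,1]$ be any forgetting factors. Let $\hat v_t$ be the least-norm minimizer of $F_t([\beta_tB_{t-1}\ b])$ subject to $\Phi b=\Phi v$, and set $B_t=[\beta_tB_{t-1}\ \hat v_t]$. Then $\|\hat v_t-v\|>\Delta(\theta)$ for some $t$.*

Under the hypothesis of part 2, the unperturbed run is exact forever. The hypothesis holds, for example, if $x_t=0$, $g_t=\lambda\|\cdot\|_1$ and $d+1>\sec^2\theta\max(1,\lambda^{-2})$. In that case a multiple of $Pv$ satisfies the optimality condition of Sec. VII-A strictly.

*Proof.* The estimates stay in a plane, where we find a monotone quantity that controls their limit. We allow forgetting from the start.

*1) Reduction to a Plane.* Put $e_1=Pv/\cos\theta$, $e_2=Qv/\sin\theta$ and $\kappa=\tan\theta>1$. The vectors in the plane of $e_1,e_2$ with the same measurements as $v$ are

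$$b(s)=\cos\theta\,(e_1+se_2).$$

We call $s$ the slope. Then $v=b(\kappa)$ and $\|b(s)-v\|=\cos\theta\,|\kappa-s|$, which equals $\Delta(\theta)$ at $s=1/\kappa$.

Suppose that the columns of a prior $B$ are positive multiples of such vectors. In the basis $e_1,e_2$, and without the common factor $\cos^2\theta$, its Gram matrix is

$$C=N\begin{pmatrix}1&\mu\\ \mu&\mu^2+\rho^2\end{pmatrix}. \tag{6}$$

Here $N$ is the total weight of the columns, and $\mu,\rho$ are the weighted mean and standard deviation of their slopes. Initially $N=d$, $\mu_0=\kappa$ and $\rho_0=\kappa\varepsilon\sqrt{2/d}$. Forgetting changes only $N$. With $\omega=1/(N+1)$, appending $b(s)$ gives

$$\mu_+=\mu-\omega(\mu-s),\qquad \rho_+^2=(1-\omega)\rho^2+\omega(1-\omega)(\mu-s)^2. \tag{7}$$

Assume $\mu,\rho>0$. Let $s^*$ minimize $\|[B\ b(s)]\|_*$, and mark the resulting updated quantities with a star. The matrix $W^*=(C^*)^{1/2}$ is invertible, and stationarity gives $(1,s^*)^{\mathrm T}=\zeta W^*e_1$ for some $\zeta>0$. Therefore

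$$C=W^*\,\mathrm{diag}(1-\zeta^2,\,1)\,W^*. \tag{8}$$

Since $C\succ0$, we have $\zeta<1$. By Lemma VII.1, the vector $\zeta e_1\in\mathcal R$ certifies that $b(s^*)$ is the unique solution of (3) in all of $\mathbb R^n$.

By (21), $W^*e_1$ is parallel to $(1+\rho^*,\mu^*)^{\mathrm T}$. Also $\|W^*e_1\|^2=N+1$. Thus

$$s^*=\frac{\mu^*}{1+\rho^*},\qquad \zeta^2=\omega\big(1+(s^*)^2\big). \tag{9}$$

Combining (7) and (9) gives $(1-\omega)(\mu-s^*)=s^*\rho^*$. It follows that $0<s^*<\mu$ and

$$\Big(1-\frac{\omega (s^*)^2}{1-\omega}\Big)(\rho^*)^2=(1-\omega)\rho^2. \tag{10}$$

In particular, $\rho^*>\rho$ whenever $s^*\ge1$.

*2) A Monotone Quantity.* Define

$$J=\frac{(\operatorname{tr}C^{1/2})^2}{C_{12}}=\mu+\frac{(1+\rho)^2}{\mu}. \tag{11}$$

Forgetting does not change $J$. Let $w_{ij}$ be the entries of $W^*$, and put $k=\sqrt{1-\zeta^2}$. Then $J^*=(w_{11}+w_{22})/w_{12}$. By (8) and (21),

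$$C_{12}=w_{12}(k^2w_{11}+w_{22}),$$

$$(\operatorname{tr}C^{1/2})^2=k^2w_{11}^2+(1+k^2)w_{12}^2+w_{22}^2+2k\det W^*.$$

Subtracting the last expression from $J^*C_{12}$ yields

$$J^*-J=\frac{(1-k)^2\det W^*}{C_{12}}\ge0. \tag{12}$$

Suppose that a slope $s\in[0,s^*]$ is appended instead of $s^*$. The nuclear norm is then no smaller, and the updated off-diagonal entry is positive and no larger. Together with (7), this gives

$$J_+\ge J^*\ge J,\qquad 0<\mu_+\le\mu^*<\mu,\qquad \rho_+\ge\rho^*>0.$$

*3) Limit Derivation.* Consider any run with $0\le s_t\le s_t^*$ at every step. The means $\mu_t$ decrease to a limit $\mu_\infty\ge0$, so $\sum_t\omega_t(\mu_{t-1}-s_t)\le\kappa$. The last term in the variance update (7) is therefore summable over $t$. Since $\omega_t\ge1/(d+t)$, we obtain $\rho_t\to0$. By (9), $s_t^*\to\mu_\infty$.

If $\mu_\infty>1$, then (10) would make the positive sequence $\rho_t$ eventually increasing, which is impossible. Hence $\mu_\infty\le1$. Either $\mu_\infty=0$, or

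$$\mu_\infty+1/\mu_\infty=\lim_tJ_t\ge J_0>\kappa+1/\kappa.$$

In both cases $\mu_\infty<1/\kappa$. For (3) we have $s_t=s_t^*$, which proves convergence with $c=\mu_\infty/\kappa$.

For the limit $d\to\infty$ in part 1, write $N_t=d+t$. In (12), use

$$1-k\le\zeta^2\le\sec^2\theta/N_t,\qquad \det W^*=N_t\rho_t,\qquad C_{12}\ge(N_t-1)\mu_t,\qquad \rho_t/\mu_t\le J_t/4.$$

These give

$$\frac1{J_{t-1}}-\frac1{J_t}\le\frac{\sec^4\theta}{4N_t(N_t-1)\,J_0}.$$

Summing, $J_0/J_t\ge1-\sec^4\theta/(4d)$ for all $t$. As $d\to\infty$ we have $J_0\to\kappa+1/\kappa$, and hence $\mu_\infty\to1/\kappa$.

*4) Unknown Foreground.* We prove part 2 by induction on $t$. For each $N\ge d+1$, optimality under the exact prior with $N-1$ columns supplies a vector

$$z^{(N)}\in\mathcal R\cap\partial g_t(x_t),\qquad \|z^{(N)}\|\le1,\qquad \langle z^{(N)},v\rangle=N^{-1/2}.$$

Its $e_1$-coordinate is $\sqrt{(1+\kappa^2)/N}$. By (9), the value $\zeta$ at step $t$ of part 1 satisfies $0<\zeta<\sqrt{(1+\kappa^2)/(d+1)}$. For large $N$, some strict convex combination $z$ of $z^{(d+1)}$ and $z^{(N)}$ therefore has $e_1$-coordinate $\zeta$. This vector lies in $\mathcal R\cap\partial g_t(x_t)$ and has $\|z\|<1$.

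Since $z\perp e_2$ and $W_t$ vanishes on the orthogonal complement of the plane, we have $W_tz=b(s_t^*)$. Thus $(x_t,b(s_t^*))$ solves (2). By Lemma VII.1, every solution has this background. Its foreground $x$ must then satisfy $\Phi x=\Phi x_t$ and $g_t(x)=g_t(x_t)$. Uniqueness under an exact prior forces $x=x_t$.

*5) Other Penalties.* Reflection across the plane fixes the prior and preserves both the constraint and $F_t$. The least-norm minimizer therefore lies in the plane.

Suppose that all earlier slopes are nonnegative, and let $s>s^*$. Replacing $b(s)$ by $b(s^*)$ does not increase the nuclear norm. It does not increase the spectral norm either, since it decreases one entry of a nonnegative matrix. Both matrices have rank at most two, so $F_t$ does not increase (Sec. VII-B). As $b(s^*)$ is shorter than $b(s)$, we conclude that $s_t\le s_t^*$.

If some $s_t$ is negative, its error exceeds $\sin\theta>\Delta(\theta)$. Otherwise step 3 gives $\limsup_t s_t<1/\kappa$. This proves part 3. ∎

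The next theorem shows that $45^\circ$ is the exact threshold. It allows arbitrary small perturbations of the training frames, and also errors in the measured part of the background.

**Theorem III.2.** *Let $v$ be a unit vector with angle $\theta<\pi/4$, and let $d\ge2$. There are $c_0,K>0$, depending only on $\theta$, with the following property. If a greedy sequence satisfies*

$$\delta:=\|B_0-v\mathbf 1^{\mathrm T}\|_F+\sum_{t=1}^T\frac{\|P(\hat v_t-v)\|}{\sqrt{d+t}}\le c_0,$$

*then $\|B_T-v\mathbf 1^{\mathrm T}\|_F\le K\delta\sqrt{d+T}$. If also $\Phi\hat v_t=\Phi v$ for all $t\le T$, then $\max_{t\le T}\|\hat v_t-v\|\le K\delta$. In particular, (3) is stable at $v$.*

*Proof.* Fix $\gamma_1\in(\tan\theta,1)$ and $\gamma_2\in(\sec\theta,\sqrt2)$. Below, $K$ denotes constants that depend only on $\theta$.

*1) An Adapted Norm.* Let $\Pi=I-vv^{\mathrm T}$. We have $Pv/\cos^2\theta=v+f$, with $f\perp v$ and $\|f\|=\tan\theta$. Thus $\langle v,h\rangle=\langle Pv,Ph\rangle/\cos^2\theta-\langle f,\Pi h\rangle$ for every $h$, and

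$$|\langle v,h\rangle|\le\tan\theta\,\|\Pi h\|+\sqrt2\,\|Ph\|,\qquad \|h\|\le\sec\theta\,\|\Pi h\|+\sqrt2\,\|Ph\|. \tag{13}$$

The norm defined by $\|h\|_\diamond^2=\|\Pi h\|^2+\|Ph\|^2$ therefore satisfies $\|h\|\le2\|h\|_\diamond$.

Let $b_1,b_2,\dots$ be the columns of $B_T$, and let $\bar b_N$ be the mean of the first $N$. For $N\ge d$, put

$$h_N=b_{N+1}-\bar b_N,\qquad q_N=\|h_N\|_\diamond,\qquad p_N=\|Ph_N\|,$$

$$S_N^2=\sum_{j\le d}\|b_j-\bar b_d\|_\diamond^2+\sum_{d\le j<N}q_j^2.$$

The running-variance identity gives $\sum_{j\le N}\|b_j-\bar b_N\|_\diamond^2\le S_N^2$.

*2) One Step.* We claim that there is $\eta=\eta(\theta)\in(0,1/20]$ such that the conditions

$$\|\bar b_N-v\|\le\eta,\qquad S_N\le\eta\sqrt N,\qquad p_N\le\eta\sqrt N \tag{14}$$

imply

$$q_N^2\le\frac{\gamma^2}{N}S_{N+1}^2+8p_NS_{N+1}. \tag{15}$$

Here we may always take $\gamma=\gamma_2$, and we may take $\gamma=\gamma_1$ if $N\ge\eta^{-2}$. Since $S_{N+1}^2=S_N^2+q_N^2$ and $N\ge2$, (15) implies

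$$S_{N+1}\le(1-\gamma^2/N)^{-1/2}S_N+Kp_N. \tag{16}$$

To prove the claim, let $B=[b_1\cdots b_{N+1}]$ and $W=(BB^{\mathrm T})^{1/2}$. Put $w=\sqrt N\,W^+\bar b_N$, where $W^+$ is the pseudoinverse. Because $W^+B$ is a partial isometry, $\|w\|\le1$. With $z$ from (4) and $a=z-w/\sqrt N$, we have $h_N=Wa$ and

$$\langle a,Wa\rangle=\langle a,h_N\rangle\le p_N+|\langle w,h_N\rangle|/\sqrt N.$$

Let $\bar\Pi$ project onto the orthogonal complement of $\bar b_N$, so that $\|\bar\Pi-\Pi\|\le\eta$. Then

$$\|\bar\Pi h_N\|^2\le\|\bar\Pi W\bar\Pi\|\,\langle a,Wa\rangle\le\|\bar\Pi B\|_F\,\langle a,Wa\rangle.$$

The left side is at least $(1-4\eta)q_N^2-p_N^2$, and $\|\bar\Pi B\|_F\le(1+2\eta)S_{N+1}$.

Suppose that $|\langle w,h_N\rangle|\le\gamma_0q_N+\sqrt2\,p_N$ for some $\gamma_0$. Using $p_N\le S_{N+1}$, we get

$$q_N^2\le\frac{1+2\eta}{1-4\eta}\cdot\frac{\gamma_0\,q_NS_{N+1}}{\sqrt N}+4p_NS_{N+1}.$$

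By the arithmetic–geometric mean inequality, (15) follows for every $\gamma\ge\gamma_0(1+2\eta)/(1-4\eta)$.

By (13), the choice $\gamma_0=\sec\theta$ is always valid. For small $\eta$ this proves the case $\gamma_2$. Then (16) gives $S_{N+1}\le K\eta\sqrt N$, with $K$ independent of $\eta$.

To improve $\gamma_0$, expand $N\|\bar b_N\|^2=\|Ww\|^2=\sum_{j\le N+1}\langle w,b_j\rangle^2$ around $\bar b_N$. This gives

$$N\|\bar b_N\|^2\,\|\bar\Pi w\|^2\le\sum_{j\le N}\|b_j-\bar b_N\|^2+\|b_{N+1}\|^2.$$

For $N\ge\eta^{-2}$ it follows that $\|\Pi w\|\le K\eta$, again with $K$ independent of $\eta$. By (13), we may now take $\gamma_0=\tan\theta+K\eta$. A sufficiently small $\eta$ proves the case $\gamma_1$.

*3) Summation.* Put $\nu_j=\|P(b_j-v)\|$. Since $p_j\le\nu_{j+1}+j^{-1}\sum_{i\le j}\nu_i$, we have

$$\sum_{d\le j<d+T}\frac{p_j}{\sqrt j}\le5\sum_{i\le d+T}\frac{\nu_i}{\sqrt{\max(i,d)}}\le5\delta.$$

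Also $S_d\le\sqrt2\,\delta$ and $\|\bar b_d-v\|\le\delta$. Suppose that (14) holds at all indices from $d$ to $N-1$. With $\chi=(1-\gamma_1^2)/2>0$, iterating (16) gives

$$\frac{S_N}{\sqrt N}\le K\Big[\Big(\frac dN\Big)^{\chi}\frac{S_d}{\sqrt d}+\sum_{d\le j<N}\Big(\frac jN\Big)^{\chi}\frac{p_j}{\sqrt j}\Big]\le K\delta. \tag{17}$$

The mean changes by $h_j/(j+1)$ at step $j$. By Cauchy–Schwarz, its total change over $M\le j<\min(2M,N)$ is at most $2S_{\min(2M,N)}/\sqrt M$. Sum over $M=d,2d,4d,\dots$ using the first inequality in (17). Each term in the brackets contributes a geometric series, so $\|\bar b_N-v\|\le K\delta$.

For small $c_0$, (14) therefore holds throughout by induction. The first conclusion follows from

$$\sum_{j\le N}\|b_j-v\|^2\le N\|\bar b_N-v\|^2+4S_N^2.$$

If $\nu_j=0$ for $j>d$, then $p_N\le\delta/\sqrt N$, and (15) gives $q_N\le K\delta$. This proves the second conclusion. ∎

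**Corollary III.3.** *Fix a unit vector $v$ and $d\ge2$. Let $\Phi$ have independent standard Gaussian entries, with $1\le m<n$ and $\alpha=m/n\ne1/2$. With probability at least $1-2/\big(n(1-2\alpha)^2\big)$, recursion (3) is stable at $v$ if $\alpha>1/2$ and unstable if $\alpha<1/2$. The same holds for any fixed $\Phi$ of rank $m$ and a uniformly random unit vector $v$.*

*Proof.* In both cases $\cos^2\theta$ has the $\mathrm{Beta}(m/2,(n-m)/2)$ distribution. Its mean is $\alpha$ and its variance is at most $1/(2n)$. Apply Chebyshev's inequality and the two theorems. ∎

## IV. Noisy Backgrounds

The perturbation in Theorem III.1 depends on $\Phi$. We now consider white noise.

### A. Long Training

For $\Sigma\succ0$, define

$$A(\Sigma)=\Sigma^{1/2}\Phi^{\mathrm T}(\Phi\Sigma^{1/2}\Phi^{\mathrm T})^{-1}\Phi.$$

When $B_0$ has rank $n$, (4) shows that the outputs of (3) satisfy $\hat v_t=A_tv_t$, where $A_t=A(B_tB_t^{\mathrm T})$.

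**Theorem IV.1.** *Let $U=[u_1\cdots u_r]$ have orthonormal columns, with $U^{\mathrm T}PU=\mathrm{diag}(\cos^2\theta_i)$ and $0<\theta_i<\pi/2$. Let the columns of $B_0$ and all $v_t$ be independent copies of $Ua+\sigma\xi$. Here $\sigma>0$, the vector $\xi\sim\mathcal N(0,I_n)$ is independent of $a$, $\mathbb E\,aa^{\mathrm T}=I_r$ and $\mathbb E\|a\|^4<\infty$. Run (3).*

*For each $\tau>0$, as $d\to\infty$ with everything else fixed, $A_{\lfloor\tau d\rfloor}$ converges in probability to a deterministic matrix $A^{(\tau)}$. Moreover,*

$$\lim_{\tau\to\infty}A^{(\tau)}u_i=Pu_i+\frac{\tan\theta_i'}{\tan\theta_i}\,Qu_i,$$

*where $\theta_i'\in(0,\pi/4)$ is determined by*

$$\sin2\theta_i'=\big(\sqrt{1+\sigma^2}-\sigma\big)^2\sin2\theta_i. \tag{18}$$

A static background in noise is the case $r=1$, $a=1$. As $\sigma\to0$, (18) gives $\theta_i'\to\min(\theta_i,\pi/2-\theta_i)$. For $\theta_i>\pi/4$, the limiting error in reproducing $u_i$ then tends to $\Delta(\theta_i)$.

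*Proof.*

*1) Mean Dynamics.* Let $\Sigma_0=UU^{\mathrm T}+\sigma^2I$, and consider

$$\dot\Sigma=A(\Sigma)\,\Sigma_0\,A(\Sigma)^{\mathrm T},\qquad\Sigma(0)=\Sigma_0. \tag{19}$$

The planes spanned by $Pu_i,Qu_i$ are mutually orthogonal and invariant under $P$ and $\Sigma_0$. Hence (19) splits into blocks. On the orthogonal complement of the planes, $\Sigma(\tau)=\sigma^2(I+\tau P)$ and $A=P$.

On one plane, write $\Sigma$ in the form (6). By (21), $A=(1,s)^{\mathrm T}e_1^{\mathrm T}$ with $s=\mu/(1+\rho)$. In the time variable $\log(1+\tau)$, equation (19) becomes

$$\mu'=-s\rho,\qquad \rho'=\tfrac12(s^2-1)\rho.$$

The quantity (11) is now conserved, since $J'=(1-s^{-2})\mu'+2\rho'/s=0$. The solution thus stays on a bounded arc with $\rho>0$, and it exists for all time. Since $\mu$ decreases, the solution converges to an equilibrium, where $\rho=0$. The limit satisfies $\mu_\infty\le1$, because otherwise $\rho$ would eventually increase. Finally,

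$$\mu_\infty+\frac1{\mu_\infty}=J(0)=\frac{(\sqrt{1+\sigma^2}+\sigma)^2}{\sin\theta_i\cos\theta_i}.$$

With $\mu_\infty=\tan\theta_i'$, this is (18).

*2) Convergence to the Mean Dynamics.* We use the standard differential-equation method for stochastic recursions. Put $G_t=B_tB_t^{\mathrm T}/d$ and $T=\lfloor\tau d\rfloor$. Then $G_0\to\Sigma_0$ in probability. With probability tending to one, all $G_t\succeq\sigma^2I/4$.

By (4), $\hat v_t$ minimizes $b^{\mathrm T}G_t^{-1/2}b$ over $v_t+\ker\Phi$. Hence $\|\hat v_t\|^2\le(2/\sigma)\|G_T\|^{1/2}\|v_t\|^2$, and

$$\|G_T\|\le\|G_0\|+\frac{2\|G_T\|^{1/2}}{\sigma d}\sum_{t\le T}\|v_t\|^2.$$

With probability tending to one, all $G_t$ and $\Sigma(t/d)$ therefore lie in a fixed compact convex set of positive definite matrices. On this set $A$ is bounded and Lipschitz. We have

$$G_t=G_0+\frac1d\sum_{j\le t}A(G_j)v_jv_j^{\mathrm T}A(G_j)^{\mathrm T}.$$

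Replace $G_j$ by $\Sigma(j/d)$ in the sum. The summands become independent. By Kolmogorov's maximal inequality and convergence of Riemann sums, the right side is then within $\epsilon_d$ of $\Sigma(t/d)$ for all $t\le T$, where $\epsilon_d\to0$ in probability. Thus $D_t=\|G_t-\Sigma(t/d)\|$ satisfies

$$D_t\le\epsilon_d+\frac{K}{d}\sum_{j\le t}\|v_j\|^2D_j,$$

with $K$ independent of $d$. In probability, $\max_j\|v_j\|^2/d\to0$ and $\sum_j\|v_j\|^2/d$ stays bounded. The discrete Gronwall inequality gives $D_T\to0$. Therefore $A^{(\tau)}=A(\Sigma(\tau))$. ∎

### B. A Finite-Time Bound

The next inequality makes no assumption on the scene, the foreground penalty or the noise. It bounds the energy of the reconstructed frames that add a new direction to the prior, or that meet a full-rank prior.

**Theorem IV.2.** *Let $(\hat v_t)_{t\le T}$ be greedy, and let $\ell>0$. Let $\mathcal I$ be a nonempty set of times at each of which $\operatorname{dist}(\hat v_t,\operatorname{range}B_{t-1})\ge\ell$ or $B_{t-1}B_{t-1}^{\mathrm T}\succeq\ell^2I$. Then*

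$$\sum_{t\in\mathcal I}\|\hat v_t\|^2\le\frac1{\pi^2}\Big(4+\log\frac{T\|B_T\|_F^2}{\ell^2}\Big)^2\,\|PB_T\|_F^2. \tag{20}$$

*Proof.* Let $C_t=B_tB_t^{\mathrm T}$, and let $Z$ have the columns $z_t$ from (4), for $t\in\mathcal I$. Since $z_t\in\mathcal R$,

$$\|\hat v_t\|^2=z_t^{\mathrm T}C_tz_t\le z_t^{\mathrm T}PC_TPz_t.$$

The left side of (20) is therefore at most $\|Z\|^2\|PB_T\|_F^2$. It remains to bound $\|Z\|$.

For $t\in\mathcal I$ we have $z_t=W_t^+\hat v_t$ and $\|C_t^+\hat v_t\|\le1/\ell$. This is immediate in the full-rank case. In the other case, let $h$ be the component of $\hat v_t$ orthogonal to $\operatorname{range}B_{t-1}$. Then $C_t^+\hat v_t=h/\|h\|^2$ and $\|W_t^+\hat v_t\|=1$, which forces $z_t=W_t^+\hat v_t$.

For $u>0$, put $r_t(u)=(C_t+uI)^{-1}\hat v_t$, and let $R(u)$ have these columns for $t\in\mathcal I$. The scalar identity $\int_0^\infty u^{-1/2}(c+u)^{-1}du=\pi c^{-1/2}$ gives

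$$Z=\frac1\pi\int_0^\infty u^{-1/2}R(u)\,du.$$

By the Sherman–Morrison formula,

$$r_tr_t^{\mathrm T}\preceq(C_{t-1}+uI)^{-1}-(C_t+uI)^{-1}.$$

Telescoping gives $\|R(u)\|\le u^{-1/2}$. Bounding the columns separately gives $\|R(u)\|\le\sqrt T/\ell$ and $\|R(u)\|\le\|B_T\|_F/u$. Split the integral at $\ell^2/T$ and $\|B_T\|_F^2$. The three pieces have norms at most $2$, $\log(T\|B_T\|_F^2/\ell^2)$ and $2$. ∎

**Corollary IV.3.** *Let $\Phi$ be standard Gaussian, with $d\le m/4$, and let $0<\sigma\le n^{-1/2}$. Let $B_0$ have any fixed unit columns. Let $v_t=v_t^0+\sigma\xi_t$, with fixed unit vectors $v_t^0$ and independent standard Gaussian vectors $\xi_t$. With probability at least $0.9-d\cdot0.7^{m/2}$, recursion (3) satisfies*

$$\frac1d\sum_{t=1}^d\|\hat v_t\|^2\le K\,\frac mn\log^2\frac1\sigma,$$

*where $K$ is an absolute constant.*

Thus, if $m\ll n/\log^2(1/\sigma)$, most of the first $d$ estimates are close to zero.

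*Proof.* Condition on $\Phi$ and the past. The orthogonal complement of $P(\operatorname{range}B_{t-1})$ in $\mathcal R$ has dimension at least $m/2$, and it is orthogonal to $\operatorname{range}B_{t-1}$. Since $P\hat v_t=Pv_t$, the coordinates of $\hat v_t$ in this subspace are independent Gaussians of variance $\sigma^2$. Each has absolute value below $\sigma$ with probability at most $0.7$. Hence Theorem IV.2 applies to all $t\le d$ with $\ell=\sigma$, except with probability at most $d\cdot0.7^{m/2}$.

Next, $\mathbb E\|PB_d\|_F^2\le3dm/n$, so $\|PB_d\|_F^2\le30dm/n$ with probability at least $0.9$. By (4), $\|\hat v_t\|\le\|PB_d\|_F$, and thus $\|B_d\|_F^2\le31d^2$. Substitute in (20) and use $d\le n\le\sigma^{-2}$. ∎

## V. Video Foreground-Background Separation

For a Gaussian matrix, $\cos^2\theta\approx m/n$, so

$$\Delta(\theta)\approx\frac{1-2m/n}{\sqrt{1-m/n}}.$$

The table compares this relative error with that of the estimate $Pv$, which uses no prior. The entries are evaluations of the formulas, not simulations.

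| $\cos^2\theta$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| Lower bound $\Delta(\theta)$ in Theorem III.1 | 0.84 | 0.67 | 0.48 | 0.26 |
| Error $\sin\theta$ without a prior | 0.95 | 0.89 | 0.84 | 0.77 |

In part 2 of Theorem III.1, the foreground is exact and $\Phi(\hat v_t-v)=0$ at every step. The example therefore meets the background assumption of [1] and is consistent with its foreground conclusion. It shows that those bounds cannot be extended to stable recovery of the background by (2). It also shows that the measurement residual cannot detect the failure.

The loss is caused by the penalty rather than by a lack of information. Suppose that $C=BB^{\mathrm T}\succ0$, and minimize $b^{\mathrm T}C^{-1}b$ subject to $\Phi b=y$. The solution is $\hat v=Hy$, where $H=C\Phi^{\mathrm T}(\Phi C\Phi^{\mathrm T})^{-1}$. Since

$$(C+\hat v\hat v^{\mathrm T})\Phi^{\mathrm T}=H(\Phi C\Phi^{\mathrm T}+yy^{\mathrm T}),$$

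appending $\hat v$ leaves $H$ unchanged, so no drift occurs. This is the classical fact that adding fitted values does not change a regression. The quadratic penalty avoids part 3 of Theorem III.1 because it is not a convex orthogonally invariant function of the whole matrix.

## VI. Conclusion

With a fixed sensing matrix and a known foreground, the nuclear-norm recursion is stable at a static background when the measured subspace contains more than half of the background's energy. It is unstable when that subspace contains less than half. For Gaussian measurements this gives the sharp threshold $n/2$. Longer training, forgetting factors and other convex orthogonally invariant penalties do not lower it. We have not determined the behavior at exactly $45^\circ$, with a soft-thresholded prior, or with sensing matrices that change from frame to frame.

## VII. Appendix

### A. Background on the Optimality Condition

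**Lemma VII.1.** *Let $\phi(b)=\|[B\ b]\|_*$ and $W=(BB^{\mathrm T}+bb^{\mathrm T})^{1/2}$. Then*

$$\partial\phi(b)=\{z:\ Wz=b,\ \|z\|\le1\}.$$

*A vector $z$ with $\|z\|<1$ is a subgradient of $\phi$ at no more than one point.*

*Proof.* Let $[B\ b]=U\Sigma V^{\mathrm T}$ be a compact singular value decomposition. The subgradients of the nuclear norm are the matrices $UV^{\mathrm T}+Y$ with $U^{\mathrm T}Y=0$, $YV=0$ and $\|Y\|\le1$ [12]. Their last columns form $\partial\phi(b)$. The last column of $UV^{\mathrm T}$ is $W^+b$. The last column of $Y$ ranges over the vectors in $\ker W$ with squared norm at most $1-\|W^+b\|^2$. This proves the formula.

If $\|z\|<1$, then $M=(I-zz^{\mathrm T})^{1/2}$ is invertible. From $Wz=b$ we get $(MWM)^2=MBB^{\mathrm T}M$. This determines $W$, and hence $b$. ∎

By Lagrange duality, a feasible pair $(x,b)$ solves (2) if and only if some $z\in\mathcal R$ lies in $\partial\phi(b)\cap\partial g_t(x)$. The same $z$ then satisfies this condition at every solution. For (3), the condition involving $g_t$ is omitted.

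### B. Supporting Results

For a positive definite $2\times2$ matrix $C$, the Cayley–Hamilton theorem gives

$$(\operatorname{tr}C^{1/2})^2=\operatorname{tr}C+2\sqrt{\det C},\qquad C^{1/2}=\frac{C+\sqrt{\det C}\,I}{\operatorname{tr}C^{1/2}}. \tag{21}$$

Suppose that, for every $k$, the sum of the $k$ largest singular values of $X$ is at most the corresponding sum for $Y$. Then the singular value vector of $X$ is a convex combination of signed permutations of that of $Y$ [13, Ch. II]. Consequently $F(X)\le F(Y)$ for every convex orthogonally invariant $F$. For matrices of rank at most two, it suffices to compare the spectral and nuclear norms.
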